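# Hardness of Maximizing Detectable Differences in Sensor Placement; How Far the Secant Relaxation Bound Can Be Improved

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors intended for nonlinear reconstruction should give well-separated readings on states with different target values. Otto and Rowley quantified this by the fraction of squared target differences that are detectable at a threshold $\gamma$, and maximized a submodular relaxation of it. We study how much any efficient method can improve on their guarantee. Suppose that $K$ sensors detect a fraction $v$ at threshold $\gamma$, and that an algorithm may use $\rho K$ sensors and threshold $\alpha\gamma$. Here $\rho\ge1$ and $0<\alpha\le1$ are fixed, and $K$ is part of the input. We prove that it is NP-hard to exceed
$$\Gamma=\bigl(1-e^{-(\rho-\alpha^2)}\bigr)\frac{(\rho v-\alpha^2)_+}{\rho-\alpha^2}$$
by any positive constant, even for scalar sensors and a binary target. For $\rho=\alpha=1$ the limit is zero, even when $K$ sensors detect everything. Conversely, a randomized polynomial-time algorithm comes within any fixed $\varepsilon$ of $\Gamma$ whenever $\alpha\le0.89$ or $\rho\le3/2$. For the remaining parameters the two bounds differ by less than $0.066$.

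## 1. Introduction

Monitoring a physical system with a few sensors requires that states which matter differently also look different to the sensors. Since measurements are noisy, the readings must differ by more than some detection threshold. A designer who cannot find the best sensors can compensate by installing more of them, or by buying quieter ones and lowering the threshold. This paper asks what these two remedies can guarantee when the sensors must be chosen in polynomial time.

S. E. Otto and C. W. Rowley [15] formulated sensor placement in terms of secants, which are pairs of sampled states. Their first objective adds up the squared target differences over the secants whose readings are at least $\gamma$ apart. They noted that they knew of no efficient way to approximate this "rigid" objective directly, and replaced it with a submodular one. Suppose that $K$ sensors detect a fraction $v$ of the total. Their relaxation bound, combined with the greedy guarantee of G. L. Nemhauser et al. [14], shows that $\rho K$ greedy sensors detect at least the fraction
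$$\frac{(1-e^{-\rho})\,v-\alpha^2}{1-\alpha^2}\tag{1}$$
at a reduced threshold $\alpha\gamma$ with $\alpha<1$. This bound is vacuous when $v\le\alpha^2$, however many sensors are used. It is natural to ask how much of the loss is due to the relaxation and how much to the problem.

We show that the relevant quantity is
$$\boxed{\;\Gamma(\alpha,\rho,v)=\bigl(1-e^{-(\rho-\alpha^2)}\bigr)\,\frac{(\rho v-\alpha^2)_+}{\rho-\alpha^2}\;}\tag{2}$$
where $x_+=\max\{x,0\}$ and $\Gamma(1,1,v)=0$. Our main result, Theorem 4.1, is that no polynomial-time algorithm can guarantee $\Gamma+\varepsilon$ unless P = NP. It holds for all fixed $0<\alpha\le1$, $\rho\ge1$, $0<v\le1$ and $\varepsilon>0$, with $K$ part of the input. Theorem 5.2 shows that a randomized algorithm attains $\Gamma-\varepsilon$ when $\alpha\le0.89$ or $\rho\le3/2$. In particular, the question is settled at every threshold for the original budget $\rho=1$. For $\alpha>0.89$ and $\rho>3/2$ our bounds may differ, by less than $0.066$ and by an amount exponentially small in $\rho$.

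| $\alpha$ | $\rho$ | $v$ | Guarantee from [15] | Optimal guarantee $\Gamma$ |
|---|---|---|---|---|
| 0.5 | 1 | 1 | 0.509 | 0.528 |
| 0.8 | 1 | 1 | none | 0.302 |
| 0.8 | 2 | 0.9 | 0.384 | 0.634 |
| 1 | 1 | 1 | none | 0 |

The comparison is simplest when $v=1$. Eq. 1 then leaves undetected a fraction $e^{-\rho}/(1-\alpha^2)$. In the range above, the factor $1/(1-\alpha^2)$ can be lowered to $e^{\alpha^2}$ and no further. When $v<1$ there is a second obstruction: no efficient algorithm can guarantee that the excess over the optimal undetected fraction decays faster than order $1/\rho$.

We review the objectives and earlier work in Section 2. An example in Section 3 shows that Eq. 1 is asymptotically exact for the greedy algorithm when $v=1$, so an improvement requires a different method. The lower bound is proved in Section 4 and the algorithm is given in Section 5.

## 2. Background on Detectable Differences and Covering Problems

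### 2.1. The Rigid and Relaxed Objectives

The data consist of a finite set of states $\mathcal X_N$, a nonconstant target $\mathbf g$, sensors $\mathbf m_j$ indexed by $j\in\mathscr M$, and a threshold $\gamma>0$. Let $F_\infty=\sum_{\mathbf x,\mathbf x'}\|\mathbf g(\mathbf x)-\mathbf g(\mathbf x')\|_2^2$. We give each secant $\omega=(\mathbf x,\mathbf x')$ a *weight* and a vector of *responses*,
$$w_\omega=\frac{\|\mathbf g(\mathbf x)-\mathbf g(\mathbf x')\|_2^2}{F_\infty},\qquad a_{\omega j}=\frac{\|\mathbf m_j(\mathbf x)-\mathbf m_j(\mathbf x')\|_2^2}{\gamma^2},$$
and write $a_\omega(\mathscr S)=\sum_{j\in\mathscr S}a_{\omega j}$. Throughout the paper, $t=\alpha^2$. The *detected fraction* at threshold $\alpha\gamma$ is
$$\boxed{\;D_\alpha(\mathscr S)=\sum_\omega w_\omega\,\mathbb 1\{a_\omega(\mathscr S)\ge t\}\;}\tag{3}$$
and the optimum at the original threshold is $v^*=\max_{\#(\mathscr S)\le K}D_1(\mathscr S)$. In statements about computation, all data and parameters are rational.

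In the notation of [15], $D_\alpha=\tilde f_{\alpha\gamma}/F_\infty$. The greedy algorithm of [15] repeatedly adds the sensor that most increases the relaxed objective
$$f(\mathscr S)=\sum_\omega w_\omega\min\{a_\omega(\mathscr S),1\}.$$
Theorem 4.3 of the arXiv version of [15] states that $D_\alpha\ge(f-t)/(1-t)$. After $\rho K$ greedy steps $f\ge(1-e^{-\rho})v^*$, which gives Eq. 1.

Our examples all take the following form, in which one nominal state must be told apart from the rest.

**Definition 2.1 (Reference-State Data).** Let $(a_\omega)_{\omega\in\Omega}$ be a finite family of nonnegative vectors indexed by $\mathscr M$. Take distinct states $\mathbf x_0$ and $\mathbf x_\omega$, $\omega\in\Omega$. Set $\gamma=1$ and
$$g(\mathbf x_0)=1,\qquad g(\mathbf x_\omega)=0,\qquad m_j(\mathbf x_0)=0,\qquad m_j(\mathbf x_\omega)=\sqrt{a_{\omega j}}.$$

Only the secants containing $\mathbf x_0$ have positive weight, and their weights are equal. Hence $D_\alpha(\mathscr S)=\mathbb P\{a_\omega(\mathscr S)\ge t\}$ for $\omega$ uniform in $\Omega$.

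### 2.2. Coverage Problems

When every response is $0$ or $1$, Eq. 3 is the maximum coverage objective, for which U. Feige [9] proved that the factor $1-1/e$ is optimal. This case corresponds to the limit $(1-e^{-\rho})v$ of Eq. 2 as $\alpha\to0$. S. Barman et al. [3], [4] found the optimal factors when an element earns a concave function of the number of times it is covered. Their arguments rely on concavity, which the step function in Eq. 3 lacks.

Step functions have been studied at the exact threshold. M. Ashley et al. [2] related the problem of covering many elements twice to the densest subgraph problem. Y. Shi et al. [17] gave a bicriteria algorithm for partial set multi-cover whose excess cost grows with the size of the instance. We are not aware of an earlier sharp trade-off involving a reduced threshold.

Our lower bound uses Feige's partition construction for one of its two components. The other component samples at many widely separated scales, an idea used for unique coverage by E. D. Demaine et al. [8] and by V. Guruswami and E. Lee [11]. Our algorithm uses the knapsack-cover inequalities of R. D. Carr et al. [5] and the rounding scheme customary for them [6], [12]. Its analysis rests on an inequality of C. R. Dance [7].

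### 2.3. Label Cover

A *Label Cover instance* consists of a biregular bipartite multigraph with sides $U$ and $B$, alphabets $\Sigma$ and $\Lambda$, and a map $\pi_c:\Sigma\to\Lambda$ for each edge $c$. We write $u_c$ for the endpoint of $c$ in $U$, and $c\sim b$ for a uniformly random edge at $b\in B$. If $b$ is uniform and $c\sim b$, then $u_c$ is uniform in $U$.

A labeling assigns elements of $\Sigma$ to $U$ and elements of $\Lambda$ to $B$. It satisfies $c$ if $\pi_c$ maps the label of $u_c$ to the label of the other endpoint. The *value* of the instance is the largest fraction of edges satisfied by a labeling. The next theorem follows from the PCP theorem [1] and parallel repetition [16]; see [9] for the regularity.

**Theorem 2.2 (Hardness of Label Cover).** *For every $\delta>0$ there are fixed alphabets for which it is NP-hard to distinguish instances of value $1$ from instances of value at most $\delta$.*

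We call an instance *$\delta$-mixing* if, for every $\varphi:U\to\mathbb R$,
$$\operatorname{Var}_b\bigl(\mathbb E_{c\sim b}\,\varphi(u_c)\bigr)\le\delta\operatorname{Var}_u\varphi(u).\tag{4}$$

**Lemma 2.3 (Mixing Instances).** *Theorem 2.2 remains true when all instances are required to be $\delta$-mixing.*

*Proof.* We replace vertices by tuples of vertices, in the spirit of D. Moshkovitz's fortification [13]. The details are in Appendix A. ∎

## 3. Problems with the Greedy Algorithm

The relaxed objective gives credit for responses that never reach the threshold. The following example makes the greedy algorithm collect as much of this credit as possible.

**Proposition 3.1 (Sharpness of the Greedy Guarantee).** *Let $0<\alpha<1$ and $\varepsilon>0$, and let $k\ge K\ge3$ be integers. Put $R_j=(1-\frac1{K-1})^j$. There are data with $v^*=1$ on which the first $k$ greedy sensors satisfy*
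$$D_\alpha(\mathscr S_k)\le\Bigl(1-\frac{R_k}{1-\alpha^2}\Bigr)_++\varepsilon .$$

*Proof.* Choose a rational $\beta$ that exceeds $(1-R_k/(1-t))_+$ by less than $\varepsilon$ and is smaller than $1-R_k$. On a suitable finite set $Z$, let $\varphi$ equal $1$ on a fraction $\beta$ of the points and $1-R_k/(1-\beta)$ on the others. The second value lies in $(0,t)$, and $\varphi$ has mean $1-R_k$.

Use reference-state data with $\Omega=\{1,\dots,K\}\times Z$. For $1\le i\le K$, the $i$th good sensor has response $1$ on $\{i\}\times Z$ and $0$ elsewhere. These sensors give $v^*=1$. For $1\le j\le k$, the $j$th decoy sensor has response
$$\varphi(z)\,\frac{R_{j-1}-R_j}{1-R_k}$$
at $(i,z)$. The decoy responses sum to $\varphi\le1$, so they are never truncated in $f$.

Suppose that the first $j-1$ decoys have been selected, so that $f=1-R_{j-1}$. A good sensor increases $f$ by $R_{j-1}/K$. Decoy $j'\ge j$ increases it by $R_{j'-1}/(K-1)$. Hence decoy $j$ is the unique greedy choice. After $k$ steps the total response is $\varphi$, and the detected fraction is $\beta$. ∎

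If $K\to\infty$ and $k/K\to\rho$, then $R_k\to e^{-\rho}$ and we recover Eq. 1 with $v=1$.

## 4. A Limit for All Efficient Algorithms

We now show that part of this waste cannot be avoided by any efficient method.

**Theorem 4.1 (Hardness of Detectable Differences).** *Fix $0<\alpha\le1$, $\rho\ge1$, $0<v\le1$ and $\varepsilon>0$. Given an integer $K$ and data with scalar sensors and a $\{0,1\}$-valued target, it is NP-hard to distinguish the following cases.*

1. *Some set of $K$ sensors has $D_1(\mathscr S)\ge v$.*
2. *Every set of at most $\rho K$ sensors has $D_\alpha(\mathscr S)\le\Gamma(\alpha,\rho,v)+\varepsilon$.*

Each sensor in the construction has weak responses and strong responses. If the Label Cover instance is satisfiable, $K$ sensors can concentrate their weak responses on a fraction $s$ of the secants, where they add up to $1$. Their strong responses fall on other secants, without overlap.

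If the instance has small value, no such coordination is possible. The weak responses of $\rho K$ sensors add up to at most about $\rho s$ on nearly every secant, and we choose $s$ so that this is just below $t$. The strong responses then miss a secant at least as often, asymptotically, as a Poisson variable of mean $\rho(1-s)\approx\rho-t$ vanishes.

The main difficulty is that an algorithm may select many labels of a single vertex, and so combine weak responses into a large one. We prevent this by choosing the size of the weak responses at random from many scales. A given number of labels at a vertex is useful at only one of them.

### 4.1. Constructing the Data

Fix rational numbers $s\in(0,1)$ and $p\in[0,1]$ and an integer $Q\ge2$. Set
$$\ell_r=Q^{2r}\quad(0\le r\le Q),\qquad d_r=Q^{2r-1}\quad(1\le r\le Q),\qquad\delta=Q^{-4Q}.$$
Take a $\delta$-mixing Label Cover instance. The sensors are $\mathscr M=U\times\Sigma$ and the budget is $K=\#(U)$. We generate a response vector by the following experiment, in which all choices are independent given $b$.

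1. Choose $b\in B$ uniformly.
2. Give each $\tau\in\Lambda$ a color $h(\tau)\in\{0,1,\dots,Q\}$. Color $0$ has probability $s$, and every other color has probability $(1-s)/Q$.
3. Choose $r\in\{1,\dots,Q\}$ uniformly and draw edges $c_1,\dots,c_{d_r}\sim b$. The *weak response* of the sensor $(u,\sigma)$ is
$$a'_{(u,\sigma)}=\frac1{d_r}\,\#\{i:\ u_{c_i}=u,\ h(\pi_{c_i}(\sigma))=0\}.$$
4. Draw further edges $c'_1,\dots,c'_Q\sim b$. The *strong response* is
$$a''_{(u,\sigma)}=\#\{i:\ u_{c'_i}=u,\ h(\pi_{c'_i}(\sigma))=i\}.$$
5. With probability $p$ output $a=a'+a''$. Otherwise output $a=a'$.

The alphabets and the numbers $s,p,Q$ are constants, and at most $d_Q+Q$ edges are drawn. The experiment can therefore be realized by a uniform choice from a set $\Omega$ that is listed in polynomial time.

**Lemma 4.2 (Satisfiable Instances).** *If the instance has value $1$, then some set $\mathscr S^*$ of $K$ sensors has $\mathbb P\{a(\mathscr S^*)\ge1\}=s+p(1-s)$.*

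*Proof.* Take a labeling that satisfies every edge, and let $\mathscr S^*$ pair each $u$ with its label. Along every edge at $b$, the selected label projects to the label $\tau$ of $b$. If $h(\tau)=0$, then $a'(\mathscr S^*)=1$. Otherwise $a'(\mathscr S^*)=0$ and $a''(\mathscr S^*)=1$, the only contribution coming from $i=h(\tau)$. ∎

In the next two subsections we assume that the instance has value at most $\delta$, and we fix a set $\mathscr S$ of at most $\rho K$ sensors. Let
$$L(u)=\{\sigma:(u,\sigma)\in\mathscr S\},\qquad n(u)=\#(L(u)),$$
so that $\mathbb E_u\,n(u)\le\rho$.

### 4.2. Weak Responses Stay Below the Threshold

We first record the standard fact that short lists of labels rarely agree. For a cutoff $\ell\ge1$, define
$$q_b^\ell(\tau)=\mathbb E_{c\sim b}\Bigl[\mathbb 1\{n(u_c)\le\ell\}\cdot\#\{\sigma\in L(u_c):\pi_c(\sigma)=\tau\}\Bigr].$$

**Lemma 4.3 (Short Lists Rarely Agree).** $\ \mathbb E_b\sum_\tau q_b^\ell(\tau)^2\le\ell^2\delta$.

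*Proof.* Label each $b$ by a maximizer of $q_b^\ell$. Label each $u$ with $1\le n(u)\le\ell$ by a uniformly random element of $L(u)$, and label the other vertices arbitrarily. The expected fraction of satisfied edges is at least $\mathbb E_b\max_\tau q_b^\ell(\tau)/\ell$. Hence $\mathbb E_b\max_\tau q_b^\ell(\tau)\le\ell\delta$. The claim follows because $\sum_\tau q_b^\ell(\tau)\le\ell$ for every $b$. ∎

The following lemma is the central step. It places no restriction on how the budget is divided among the vertices.

**Lemma 4.4 (Upper Tail of the Weak Response).** *For every $0<\eta\le1$,*
$$\mathbb P\{a'(\mathscr S)\ge\rho s+\eta\}\le\frac{15\rho}{\eta^2Q}.$$

*Proof.* Given the scale $r$, call a vertex *light* if $n(u)\le\ell_{r-1}$, *heavy* if $n(u)>\ell_r$, and *medium* otherwise. We split
$$a'(\mathscr S)=\frac1{d_r}\sum_{i=1}^{d_r}\#\{\sigma\in L(u_{c_i}):h(\pi_{c_i}(\sigma))=0\}$$
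into three parts according to the type of $u_{c_i}$.

*Heavy vertices are rarely drawn.* By Markov's inequality they form at most a fraction $\rho/\ell_r$ of $U$. The probability that some $u_{c_i}$ is heavy is therefore at most $d_r\rho/\ell_r=\rho/Q$.

*Medium vertices hold little of the budget.* Each vertex is medium for at most one value of $r$. The expectation of the medium part is therefore at most
$$\frac1Q\sum_{r=1}^Q\mathbb E_u\bigl[n(u)\,\mathbb 1\{\ell_{r-1}<n(u)\le\ell_r\}\bigr]\le\frac\rho Q.$$
This part reaches $\eta/2$ with probability at most $2\rho/(\eta Q)$.

*The light part is concentrated.* Condition on $r$ and put $\ell=\ell_{r-1}$. Write the light part as $Y=d_r^{-1}\sum_iY_i$, where $0\le Y_i\le\ell$. Given $b$ and $h$, the $Y_i$ are independent and identically distributed. Moreover,
$$\mathbb E[Y\mid b,h]=\sum_\tau q_b^\ell(\tau)\,\mathbb 1\{h(\tau)=0\},\qquad \mathbb E[Y\mid b]=s\,\mathbb E_{c\sim b}\bigl[n(u_c)\mathbb 1\{n(u_c)\le\ell\}\bigr].$$
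In particular, $\mathbb EY\le\rho s$. By the law of total variance, $\operatorname{Var}Y$ is the sum of the three terms
$$\begin{aligned}
\mathbb E\operatorname{Var}(Y\mid b,h)&\le\frac{\mathbb EY_1^2}{d_r}\le\frac{\ell\rho}{d_r}=\frac\rho Q,\\
\mathbb E_b\operatorname{Var}_h\bigl(\mathbb E[Y\mid b,h]\bigr)&=s(1-s)\,\mathbb E_b\sum_\tau q_b^\ell(\tau)^2\le\ell^2\delta,\\
\operatorname{Var}_b\bigl(\mathbb E[Y\mid b]\bigr)&\le\ell^2\delta.
\end{aligned}$$
The second line uses Lemma 4.3 and the third uses Eq. 4. Since $\ell^2\delta\le Q^{-4}$ and $\rho\ge1$, we obtain $\operatorname{Var}Y\le3\rho/Q$. Chebyshev's inequality gives
$$\mathbb P\{Y\ge\rho s+\eta/2\}\le\frac{12\rho}{\eta^2Q}$$
for every $r$.

Outside these three exceptional events, $a'(\mathscr S)<\rho s+\eta$. Adding their probabilities completes the proof. ∎

### 4.3. Strong Responses Often Miss

The strong responses are analyzed as in [9]. Reserving color $0$ for the weak responses reduces their rate from $\rho$ to $\rho(1-s)$.

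**Lemma 4.5 (Probability of No Strong Response).**
$$\mathbb P\{a''(\mathscr S)=0\}\ge\Bigl(1-\frac{1-s}Q\Bigr)^{\rho Q}-\frac{\rho+1}Q.$$

*Proof.* Let $T_i=\pi_{c'_i}(L(u_{c'_i}))$ and $\kappa=1-(1-s)/Q$. We have $a''(\mathscr S)=0$ exactly when, for every $i$, no element of $T_i$ has color $i$. Condition on $b$ and the edges. If the sets $T_i$ are pairwise disjoint, this event has probability $\kappa^{\sum_i\#(T_i)}$. Since $\mathbb E\sum_i\#(T_i)\le\rho Q$, Jensen's inequality gives
$$\mathbb P\{a''(\mathscr S)=0\}\ge\kappa^{\rho Q}-\mathbb P\{\text{two of the }T_i\text{ intersect}\}.$$

Take the cutoff $\ell=Q^2$. The probability that some $n(u_{c'_i})$ exceeds $\ell$ is at most $\rho/Q$. For $i\ne i'$ the two edges are independent given $b$. Hence the probability that both lists have size at most $\ell$ and $T_i\cap T_{i'}\ne\emptyset$ is at most $\mathbb E_b\sum_\tau q_b^\ell(\tau)^2\le Q^4\delta$. Summing over pairs contributes at most $Q^6\delta\le1/Q$. ∎

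### 4.4. The Lower Bound and Its Consequences

*Proof of Theorem 4.1.* We first choose $s$ and $p$ so that
$$\rho s<t,\qquad s+p(1-s)=v,\qquad p\bigl(1-e^{-\rho(1-s)}\bigr)\le\Gamma+\varepsilon/2.\tag{5}$$
If $\rho v<t$, take $s=v$ and $p=0$. Otherwise take $s$ slightly below $t/\rho$ and $p=(v-s)/(1-s)$. As $s\uparrow t/\rho$, the quantity $p(1-e^{-\rho(1-s)})$ tends to $\Gamma$. This includes the case $\rho=t=1$, where the limit is $0$.

Put $\eta=(t-\rho s)/2$ and $t'=\rho s+\eta<t$. Build reference-state data from the vectors of Section 4.1. To make the data rational, replace each reading $\sqrt{a_{\omega j}}$ by a rational number whose square lies between $a_{\omega j}$ and $(t/t')\,a_{\omega j}$. The responses take only a constant number of values, so this takes polynomial time.

If the Label Cover instance has value $1$, Lemma 4.2 and Eq. 5 give $D_1(\mathscr S^*)\ge v$.

If it has value at most $\delta$, then every set of at most $\rho K$ sensors satisfies
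$$\begin{aligned}
D_\alpha(\mathscr S)&\le\mathbb P\{a(\mathscr S)\ge t'\}\le\mathbb P\{a'(\mathscr S)\ge t'\}+p\,\mathbb P\{a''(\mathscr S)>0\}\\
&\le p\Bigl[1-\Bigl(1-\frac{1-s}Q\Bigr)^{\rho Q}\Bigr]+\frac{15\rho}{\eta^2Q}+\frac{\rho+1}Q
\end{aligned}$$
by Lemmas 4.4 and 4.5. As $Q\to\infty$, the last expression tends to $p(1-e^{-\rho(1-s)})$. It is therefore at most $\Gamma+\varepsilon$ for a constant $Q$ depending only on $\alpha,\rho,v,\varepsilon$. Lemma 2.3 with $\delta=Q^{-4Q}$ completes the proof. ∎

**Corollary 4.6 (Necessary Budgets).** *Assume P ≠ NP. Fix $0<\alpha\le1$, $\rho\ge1$ and $\beta>0$, and consider a polynomial-time algorithm that selects at most $\rho K$ sensors.*

1. *If $\rho=1$, it cannot guarantee $D_1\ge\beta$, even on data with $v^*=1$.*
2. *If it guarantees $1-D_\alpha\le\beta$ whenever $v^*=1$, then $\rho\ge\alpha^2+\ln(1/\beta)$.*
3. *Suppose that $v<1$ and $(1+\beta)(1-v)<1$. If it guarantees $1-D_\alpha\le(1+\beta)(1-v)$ whenever $v^*\ge v$, then $\rho\ge\alpha^2(1+1/\beta)$.*

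*Proof.* By Theorem 4.1, any guaranteed bound on the undetected fraction is at least $1-\Gamma$. The first two claims follow from $1-\Gamma(\alpha,\rho,1)=e^{t-\rho}$. In the third, $1-\Gamma<1$ forces $\rho v>t$. Then $1-\Gamma\ge(1-v)\rho/(\rho-t)$, and so $\rho/(\rho-t)\le1+\beta$. ∎

**Remark 4.1.** Since $D_\alpha$ can be evaluated in polynomial time, the same limits hold for randomized algorithms unless NP = RP. They also hold if a sensor may be installed several times, with each copy charged to the budget. The proofs are unchanged when the lists $L(u)$ are multisets.

## 5. Attaining the Limit by Randomized Rounding

In the hard instances, a secant receives a nearly constant response just below $t$, together with a Poisson number of large responses. We now show that, over the stated range of parameters, this is the worst case for randomly rounding a linear program.

### 5.1. A Linear Relaxation

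Introduce variables $y_j,z_\omega\in[0,1]$ with $\sum_jy_j\le K$. For every secant $\omega$ and every $\mathscr A\subseteq\mathscr M$ with $a_\omega(\mathscr A)<1$, impose the knapsack-cover inequality
$$\boxed{\;\sum_{j\notin\mathscr A}\min\Bigl\{\frac{a_{\omega j}}{1-a_\omega(\mathscr A)},\,1\Bigr\}\,y_j\ \ge\ z_\omega\;}\tag{6}$$
Let $y$ be the indicator of an optimal set $\mathscr S^*$, and let $z_\omega=\mathbb 1\{a_\omega(\mathscr S^*)\ge1\}$. This point is feasible, because $z_\omega=1$ implies $a_\omega(\mathscr S^*\setminus\mathscr A)\ge1-a_\omega(\mathscr A)$. Hence the maximum of $\sum_\omega w_\omega z_\omega$ is at least $v^*$.

### 5.2. The Probability of Detecting a Secant

Dance [7, Theorem 1] proved that a sum $Z$ of independent $[0,1]$-valued random variables with $\mathbb EZ=\lambda$ satisfies
$$\mathbb P\{Z\le1\}\le\Psi(\lambda):=\max\{e,\,1+\lambda\}\,e^{-\lambda}.\tag{7}$$
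Define $\psi(\mu)=0$ for $\mu<t$, and for $\mu\ge t$ put
$$\psi(\mu)=\begin{cases}1-e^{t-\mu},&\alpha\le0.89,\\ 1-\Psi(\mu+1-t),&\alpha>0.89.\end{cases}$$
On $[1,\infty)$, the function $\Psi$ is the maximum of two convex, decreasing, $1$-Lipschitz functions, and $\Psi(1)=1$. Thus in both cases $\psi$ is $1$-Lipschitz, vanishes at $t$, and is concave on $[t,\infty)$.

**Lemma 5.1 (Detection Probability).** *Let $X=\sum_jb_j\xi_j$, where $b_j\in[0,1]$ and the $\xi_j$ are independent Bernoulli variables. If $\mathbb EX\ge\mu$, then $\mathbb P\{X\ge t\}\ge\psi(\mu)$.*

*Proof.* We may assume that $\mu\ge t$. If $\alpha>0.89$, apply Eq. 7 to $X+(1-t)$, treating the constant as one more summand.

Suppose that $\alpha\le0.89$. Write $X=X_1+X_2$, where $X_1$ contains the terms with $b_j\ge t$. Then
$$\mathbb P\{X<t\}=\mathbb P\{X_1=0\}\,\mathbb P\{X_2<t\}\le e^{-\mathbb EX_1}\,\mathbb P\{X_2<t\}.$$
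With $\lambda=\mathbb EX_2/t$, it suffices to show that $\mathbb P\{X_2<t\}\le e^{t(1-\lambda)}$. This is trivial for $\lambda\le1$.

For $\lambda>1$, apply Eq. 7 to $X_2/t$. The first term of the maximum satisfies $e^{1-\lambda}\le e^{t(1-\lambda)}$. For the second term we need
$$\ln(1+\lambda)-(1-t)\lambda-t\le0.$$
The left side is largest when $1+\lambda=1/(1-t)$, where it equals $-\ln(1-t)-2t$. This function of $t$ is convex and vanishes at $0$. At $t=0.89^2$ it is less than $1.571-1.584<0$. It is therefore nonpositive on the whole interval. ∎

### 5.3. The Algorithm and Its Guarantee

**Theorem 5.2 (Performance of Randomized Rounding).** *Fix $0<\alpha\le1$, $\rho\ge1$ and $\varepsilon>0$. There is a randomized polynomial-time algorithm that, given any data and any $K$, selects at most $\rho K$ sensors and with probability at least $1/2$ achieves*
$$D_\alpha(\mathscr S)\ge\Gamma(\alpha,\rho,v^*)-\Delta-\varepsilon.$$
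*Here $\Delta=0$ if $\alpha\le0.89$ or $\rho\le3/2$. Otherwise,*
$$\Delta=(2+\rho-\alpha^2-e)_+\,e^{-(1+\rho-\alpha^2)}\le e^{-e}<0.066.$$

*Proof.* We may assume that $\varepsilon<1$ and $\rho v^*>t$, since otherwise the bound is trivial. Put
$$G=\psi(\rho)\,\frac{\rho v^*-t}{\rho-t}\le v^*.$$
If $\alpha\le0.89$, then $G=\Gamma$. If $\alpha>0.89$, set $\lambda=1+\rho-t$. Then
$$\Gamma-G\le\Psi(\lambda)-e^{1-\lambda}=(1+\lambda-e)_+\,e^{-\lambda}.$$
This quantity is largest at $\lambda=e$. It vanishes when $\rho\le3/2$, since then $\lambda<1.708<e-1$. It therefore suffices to achieve $G-\varepsilon$.

Let $\theta=\varepsilon/(2\rho+4)$ and $\rho'=\rho-\theta$. If $K<\rho/\theta^3$, exhaustive search runs in polynomial time and achieves $v^*$. Assume from now on that $K\ge\rho/\theta^3$.

*Finding a fractional solution.* For a vector $y$, let $\mathscr A(y)=\{j:\rho'y_j\ge1\}$. We need Eq. 6 only for this one set, so we can proceed as in [5], [12]. For each multiple $v'$ of $\theta$ in $[0,1]$, run the ellipsoid method [10] on the relaxation with the added constraint $\sum_\omega w_\omega z_\omega\ge v'$. At each query point, test the bounds on the variables, the budget, the added constraint, and Eq. 6 for $\mathscr A=\mathscr A(y)$. Return a violated inequality if there is one, and otherwise stop.

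Each run takes polynomial time. It either stops at a point that passes these tests or proves the polytope empty, and the latter is impossible when $v'\le v^*$. The largest successful $v'$ therefore gives a point with $\sum_\omega w_\omega z_\omega\ge v^*-\theta$.

*Rounding.* Include each sensor $j$ in $\mathscr S$ independently with probability $\min\{1,\rho'y_j\}$. In particular, $\mathscr A=\mathscr A(y)$ is contained in $\mathscr S$. Fix a secant $\omega$ and let $W=a_\omega(\mathscr A)$. If $W\ge t$, the secant is detected. Otherwise let
$$X=\sum_{j\notin\mathscr A}\min\Bigl\{\frac{a_{\omega j}}{1-W},\,1\Bigr\}\,\mathbb 1\{j\in\mathscr S\}.$$
Eq. 6 gives $\mathbb EX\ge\rho'z_\omega$. If $X\ge t$, then $a_\omega(\mathscr S)\ge W+(1-W)t\ge t$. In either case, Lemma 5.1 and the properties of $\psi$ give
$$\mathbb P\{a_\omega(\mathscr S)\ge t\}\ge\psi(\rho'z_\omega)\ge\psi(\rho z_\omega)-\theta\ge\psi(\rho)\,\frac{\rho z_\omega-t}{\rho-t}-\theta.$$
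The last step uses concavity when $\rho z_\omega\ge t$, and $\psi\ge0$ otherwise. Summing with the weights $w_\omega$ and using $\psi(\rho)\le\rho-t$, we obtain
$$\mathbb E\,D_\alpha(\mathscr S)\ge G-(\rho+1)\theta.$$

*Meeting the budget.* The number of selected sensors has mean at most $(\rho-\theta)K$ and variance at most $\rho K$. By Chebyshev's inequality it exceeds $\rho K$ with probability at most $\rho/(\theta^2K)\le\theta$. When this happens we return the empty set. The expected detected fraction is then at least $G-(\rho+2)\theta=G-\varepsilon/2$.

Since $0\le D_\alpha\le1$, a trial achieves $G-\varepsilon$ with probability at least $\varepsilon/2$. The best of $\lceil2/\varepsilon\rceil$ independent trials does so with probability at least $1-1/e>1/2$. ∎

**Remark 5.1.** When $\rho=1$ the set $\mathscr A(y)$ is always empty. An ordinary linear program with one covering constraint per secant then suffices. The exhaustive search for small $K$ serves only to enforce the budget exactly, and can be omitted if the budget need only hold in expectation.

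## 6. Conclusion

Unless P = NP, no polynomial-time algorithm can guarantee a constant more than the fraction $\Gamma$ in Eq. 2. Randomized rounding comes arbitrarily close to this fraction when $\alpha\le0.89$ or $\rho\le3/2$. The decision in [15] to relax the rigid objective was therefore necessary: with the original budget and threshold, no positive fraction can be guaranteed. The resulting greedy bound is close to optimal for small $\alpha$, and it can be improved substantially for larger $\alpha$.

We have not determined whether the term $\Delta$ can be removed when $\alpha>0.89$ and $\rho>3/2$. Our lower bound also uses a growing budget $K$ and a target that singles out one state. Better guarantees may be available for restricted targets, such as the phase along a uniformly sampled periodic orbit.

## Appendix A. Mixing Label Cover Instances

*Proof of Lemma 2.3.* Start with an instance from Theorem 2.2 and let $k=\lceil1/\delta\rceil$. Replace $U$ by $U^k$ and $\Sigma$ by $\Sigma^k$, keeping $B$ and $\Lambda$. For every tuple $(u_1,\dots,u_k)$, every position $i$, and every original edge $c$ from $u_i$ to $b$, add an edge from the tuple to $b$ with the map $(\sigma_1,\dots,\sigma_k)\mapsto\pi_c(\sigma_i)$. The new instance is biregular and has polynomial size.

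A labeling that satisfies all original edges extends coordinatewise to one that satisfies all new edges. Suppose instead that the original value is at most $\delta$, and fix a labeling of $B$. Let $\nu(u)$ be the largest fraction of the original edges at $u$ that one label of $u$ satisfies, so that $\mathbb E_u\,\nu(u)\le\delta$. Any label of $(u_1,\dots,u_k)$ satisfies at most a fraction $k^{-1}\sum_i\nu(u_i)$ of its edges. Hence the new value is at most $\delta$.

To verify Eq. 4, let $\varphi:U^k\to\mathbb R$ have mean zero, and put $\varphi_i(u)=\mathbb E[\varphi\mid u_i=u]$. The functions $\varphi_i(u_i)$ are projections of $\varphi$ onto mutually orthogonal subspaces, so $\sum_i\mathbb E\varphi_i^2\le\mathbb E\varphi^2$. A uniform new edge at $b$ is obtained by choosing $i$ uniformly, choosing an original edge $c\sim b$, setting $u_i=u_c$, and filling the other coordinates uniformly. By Jensen's inequality, the left side of Eq. 4 is
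$$\mathbb E_b\Bigl(\frac1k\sum_{i=1}^k\mathbb E_{c\sim b}\,\varphi_i(u_c)\Bigr)^2\le\frac1k\sum_{i=1}^k\mathbb E\varphi_i^2\le\delta\,\mathbb E\varphi^2.\qquad∎$$
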